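# Best Subset Selection: Sharp Guarantees for Objective-Based Selection and Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Zhang and Xia rank features by the exact change they cause in the least-squares objective. They prove that the resulting algorithm, CoSaOP, converges linearly when $\delta_{4K}\le0.1$ and an additional hypothesis holds along the iterates. We strengthen this theorem in two directions.

First, for the unchanged algorithm, we remove the additional hypothesis and prove linear convergence for $\delta_{4K}\le2/3$. No constant above $5/7$ is possible. At $\delta_{4K}\le0.1$, the contraction factor falls from $0.869$ to $0.125$, and it cannot be lowered to $0.121$.

Second, we determine the exact recovery threshold when the same two criteria are applied one feature at a time. For normalized columns it is $\delta_{2K+1}<(\sqrt5-1)/2$. Its general form covers every ratio of subset size to sparsity, including designs without restricted isometry. Below the threshold, $O(K)$ exchanges reach the noise level from any starting set, whatever the magnitudes of the coefficients.

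## 1 Introduction

Choosing a few predictors that explain a response is a basic task in sparse regression and compressed sensing. We work with the linear model
$$
y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \|\beta^*\|_0\le s\le K. \tag{1}
$$
Let $\Pi_S$ be the orthogonal projector onto the span of the columns $X_j$, $j\in S$. Best subset selection is the problem
$$
\min_{|S|\le K} f(S),\qquad f(S)=\|(I-\Pi_S)y\|^2, \tag{2}
$$
where $\|\cdot\|$ is the Euclidean norm. It is NP-hard in general (Natarajan, 1995). Greedy methods approach it by moving features into and out of an active set.

The classical rules use residual correlations and coefficient magnitudes. Zhu, Zhang and Xia (2025) use exact differences of $f$ instead. Both differences involve the residual variance
$$
d_j(S)=\|(I-\Pi_S)X_j\|^2 .
$$

**Objective-based selection.** With $r=(I-\Pi_S)y$, the *gain* of $j\notin S$ is
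$$
f(S)-f(S\cup\{j\})=(X_j^Tr)^2/d_j(S). \tag{3}
$$
This is also the rule of orthogonal least squares (Chen et al., 1989).

**Objective-based elimination.** With $a$ the least-squares coefficient vector on $U$, the *cost* of $i\in U$ is
$$
f(U\setminus\{i\})-f(U)=d_i(U\setminus\{i\})\,a_i^2. \tag{4}
$$
This is also the rule of backward regression (Couvreur and Bresler, 2000). Zhu et al. rank by $\|y\|^2-f(U\setminus\{i\})$, which is equivalent.

Guarantees are usually stated through the restricted isometry constant $\delta_t$. It is the least $\delta$ such that $\big|\|Xz\|^2-\|z\|^2\big|\le\delta\|z\|^2$ whenever $\|z\|_0\le t$. Zhu et al. insert (3) and (4) into CoSaMP (Needell and Tropp, 2009) and analyze the result, CoSaOP, under $\delta_{4K}\le0.1$. We know of no later analysis of CoSaOP. For the classical rules, $\delta_{4K}<0.5102$ suffices for CoSaMP (Zhao and Luo, 2020), and $\delta_{3K}<0.4859$ suffices for subspace pursuit (Song et al., 2013).

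A second line of work exchanges one feature at a time. Jain et al. (2011) prove recovery by orthogonal matching pursuit with replacement when $\delta_{2K}<0.499$ and the coherence is small. Axiotis and Sviridenko (2020) analyze that method for general convex losses under $K>s\kappa^2/4$, where $\kappa$ is a restricted condition number. Closest to our second result is the work of Leibovitz and Giryes (2020). They exchange features by (3) and (4), and need an isometry condition slightly stricter than that of Jain et al.

In this paper we analyze both ways of using the criteria. For normalized columns and $s=K$, the results are as follows.

| Use of (3) and (4) | Earlier sufficient condition | Sufficient here | Counterexamples above |
|---|---|---|---|
| In batches (CoSaOP) | $\delta_{4K}\le0.1$ and a hypothesis on the iterates | $\delta_{4K}\le2/3$ | $5/7$ |
| One at a time | a bound on $\delta_{2K}$ below $1/2$ | $\delta_{2K+1}<\frac{\sqrt5-1}{2}$ | $\frac{\sqrt5-1}{2}$ |

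## 2 Revisit the Convergence Theorem of CoSaOP

Let $p\ge3K$. CoSaOP starts from $S_0=\emptyset$ and $\beta^0=0$. Iteration $k$ has three steps, with ties broken arbitrarily.

**Step 1 (Selection).** Let $\Omega$ consist of the $2K$ indices outside $S_{k-1}$ with the largest gains (3). Put $U=S_{k-1}\cup\Omega$.

**Step 2 (Elimination).** Let $S_k$ consist of the $K$ indices of $U$ with the largest costs (4).

**Step 3 (Refit).** Let $\beta^k$ be the least-squares coefficient vector on $S_k$.

Theorem 4.9 of Zhu et al. (2025) states that
$$
\|\beta^k-\beta^*\|\le0.869\,\|\beta^{k-1}-\beta^*\|+14.482\,\|\epsilon\|. \tag{5}
$$
It assumes unit columns and $\delta_{4K}\le0.1$. It also uses their Assumption 4: no true feature lies in the symmetric difference of $S_k$ and the set of the $K$ largest $|a_i|$. So the theorem applies only while the new elimination rule agrees with magnitude pruning on every true feature.

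The proof of (5) bounds selection and elimination separately. This loses in two ways. If selection misses many true features, few are left for elimination to discard. Also, the same Gram matrix produces the errors of both stages, so their worst cases constrain each other. Section 4.1 uses both facts.

## 3 Stepwise Selection and Elimination

Criteria (3) and (4) are optimal for moving a single feature. This suggests recomputing them after every move.

**Definition 3.1 (Exchange algorithm).** Let $p>K$, and start from any $S_0$ of size $K$. At step $k$, add to $S_{k-1}$ an index of largest gain (3). Then delete from the enlarged set an index of smallest cost (4). Call the result $S_k$, and let $\beta^k$ be the least-squares coefficient vector on it.

This iteration is not new. Up to initialization and stopping, it is the OLSR method of Leibovitz and Giryes (2020) and the single-step SRR method of Ament and Gomes (2021). The index just added may be deleted again, so $f(S_k)$ never increases.

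**Remark 3.2 (Computational cost).** With the rank-one updates of Leibovitz and Giryes, an exchange takes $O(np)$ operations. Hence $O(K)$ exchanges cost $O(npK)$. This is the order of one CoSaOP iteration when its denominators are computed by ordinary matrix products.

**Remark 3.3 (Scale invariance).** Both algorithms choose their sets through $f$ alone, and $f$ does not change when columns are rescaled. The assumptions below may therefore be checked after any rescaling, with coefficients measured in the same units.

## 4 Theory of the Objective-Based Criteria

Fix a set $S^*\supseteq\operatorname{supp}(\beta^*)$ of size $s$. Coefficient vectors are extended by zero, and $X_A^\dagger$ denotes the pseudoinverse of $X_A$. We measure noise by
$$
\sigma_t=\max_{|J|\le t}\|\Pi_J\epsilon\|\le\|\epsilon\|.
$$

### 4.1 Convergence of CoSaOP

Here $s=K$, the columns have unit norm, $\sigma=\sigma_{4K}$, and $\delta$ is any number with $\delta_{4K}\le\delta<1$. As in Dai and Milenkovic (2009), we follow the missed part of the signal,
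$$
\omega_k=\|\beta^*_{S_k^c}\|.
$$
Write $u^A=\beta^*-X_A^\dagger X\beta^*$ for the error of the noiseless fit on $A$. For a fixed iteration $k$, put
$$
S=S_{k-1},\qquad g=X^T(I-\Pi_S)y,\qquad u=u^U,\qquad M=S^*\setminus U,\qquad F=\Omega\setminus S^*.
$$
Thus $M$ holds the true features that selection misses, and $F$ holds the false features it adds. Finally, let
$$
\mu=\frac{|M|}K,\qquad \theta=\frac{\mu}{1-\delta^2+\mu},\qquad \eta=1+\frac{1-\mu}{1-\delta^2},\qquad \Phi=\big(\|\beta^*_M\|^2+\eta\|u_U\|^2\big)^{1/2}.
$$
Lemmas 4.1–4.5 are proved in Appendices A–C, and Theorems 4.6 and 4.7 in Appendices D and E.

**Lemma 4.1 (Residual variances).** *Let $A,B$ be disjoint with $|A\cup B|\le4K$. Then $1-\delta^2\le d_j(A)\le1$ for $j\in B$, and*
$$
\sum_{j\in B}d_j(A)\ge|B|-\delta^2|A|.
$$

**Lemma 4.2 (Identification).** $\|g_M\|\le\sqrt\theta\,\|g_F\|$.

**Lemma 4.3 (Estimation).** *If $|A|\le3K$, then*
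$$
\|(u^A)_A\|\le\frac{\delta\,\|\beta^*_{A^c}\|}{\sqrt{1-\delta^2}},\qquad \|X_A^\dagger\epsilon\|\le\frac{\sigma}{\sqrt{1-\delta}}.
$$
*Consequently, $\omega_k\le\|\beta^k-\beta^*\|\le\omega_k/\sqrt{1-\delta^2}+\sigma/\sqrt{1-\delta}$.*

**Lemma 4.4 (Elimination).** $\omega_k\le\Phi+\sigma\sqrt{\eta/(1-\delta)}$.

**Lemma 4.5 (Coupling).** *Let $\Gamma(\delta)=\frac1{1-\delta^2}\sqrt{\frac{3-\delta^2}{2-\delta^2}}$.*

*(a) We have $\Phi\le\Gamma(\delta)\big(\delta\,\omega_{k-1}+\sqrt{1+\delta}\,\sigma\big)$.*

*(b) If $\delta=2/3$, then $\Phi\le\sqrt{0.99}\,\omega_{k-1}+3.1\sigma$.*

Together these lemmas give the first main result.

**Theorem 4.6 (CoSaOP).** *Let $X$ have unit columns and $\delta_{4K}\le2/3$. Put $\rho=\min\{\delta_{4K}\Gamma(\delta_{4K}),\,0.995\}$. For every $K$-sparse $\beta^*$, every $\epsilon$ and every $k\ge1$,*
$$
\omega_k\le\rho\,\omega_{k-1}+6\sigma,\qquad 
\|\beta^k-\beta^*\|\le1.35\,\rho^k\|\beta^*\|+\frac{10\,\sigma}{1-\rho}.
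$$
*If $\delta_{4K}\le0.1$, then also*
$$
\|\beta^k-\beta^*\|\le0.125\,\|\beta^{k-1}-\beta^*\|+3.9\,\sigma. \tag{6}
$$

The next theorem limits any further improvement.

**Theorem 4.7 (Limits of CoSaOP).** *Let $0<\delta<1$. For each statement below there is an instance with unit columns, $\delta_{4K}\le\delta$ and $\epsilon=0$ on which it holds under any tie-breaking.*

1. *If $\delta>5/7$: $\beta^k=\beta^1\ne\beta^*$ for all $k\ge1$.*
2. *For any given $0<t<\sqrt{3/2}\,\delta$: $\omega_1\ge t(1+t^2)^{-1/2}\,\omega_0>0$.*
3. *For any given $K$: $\beta^k\ne\beta^*$ for all $k<K$.*

By part 2, the factor $\rho=(\sqrt{3/2}+o(1))\,\delta_{4K}$ is asymptotically optimal as $\delta_{4K}\to0$. Part 2 also shows that $0.125$ in (6) cannot be replaced by $0.121$.

### 4.2 The Exact Threshold for Exchanges

We now allow any $1\le s\le K$, drop the normalization, and put $\sigma=\sigma_{K+s+1}$. Let $0<\lambda_-\le\lambda_+$ and $D$ satisfy
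$$
\begin{aligned}
\lambda_-\|z\|^2\le\|Xz\|^2\le\lambda_+\|z\|^2\quad&\text{whenever }\|z\|_0\le K+s+1,\\
d_j(S)\le D\quad&\text{whenever }|S|=K,\ j\notin S.
\end{aligned} \tag{7}
$$
For unit columns one can take $D=1$. Define
$$
c=\frac12\Big(\frac1{\lambda_-}-\frac1{\lambda_+}\Big),\qquad \chi=\frac D{\lambda_-},\qquad \nu=cD\sqrt{\frac sK}.
$$

Consider one exchange from a set $S$. Let $\Delta$ be the gain of the added index and $\xi$ the cost of the deleted one, so that $f$ decreases by $\Delta-\xi$. Put
$$
E=f(S)-\|\epsilon\|^2,\qquad P=S^*\setminus S,\qquad g=X^T(I-\Pi_S)y.
$$
The results of this subsection are proved in Appendices F–H.

**Lemma 4.8 (Gain).** *We have $\lambda_-E\le\|g_P\|^2\le|P|D\Delta$. Moreover $E\le\Psi(\Delta)$, where*
$$
\Psi(t)=\sum_{i\in S^*}\Big(2\sqrt{Dt}\,|\beta_i^*|-\lambda_-|\beta_i^*|^2\Big)_+ .
$$

**Lemma 4.9 (Cost).** *If $E>0$, then $\sqrt\xi\le\big(\nu+2\chi\sigma/\sqrt E\big)\sqrt\Delta$.*

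So, without noise, elimination gives back at most a fraction $\nu^2$ of what selection gains. This yields the second main result.

**Theorem 4.10 (Finite convergence).** *Assume (7) with $\nu<1$, and put $\tau=4\chi/(1-\nu)$. From every starting set, and for all*
$$
k\ge\frac{16\,\chi s}{3(1-\nu)},
$$
*the exchange algorithm satisfies*
$$
f(S_k)\le\|\epsilon\|^2+\tau^2\sigma^2,\qquad 
\sqrt{\lambda_-}\,\|\beta^k-\beta^*\|\le\|X(\beta^k-\beta^*)\|\le(\tau+2)\sigma .
$$
*If $\epsilon=0$, then $\beta^k=\beta^*$ for all $k\ge4\chi s/(1-\nu^2)$.*

**Theorem 4.11 (Sharpness).** *Let $0<\lambda_-<1<\lambda_+$, and let $R\ge1$ be rational with $c>\sqrt R$. There is an instance with $K=Rs$, unit columns and $\epsilon=0$ that satisfies (7) with $D=1$ and has the following property. The set $S$ of the $K$ columns most correlated with $y$ has $f(S)>0$, and replacing any one of its elements by an outside index strictly increases $f$.*

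The exchange algorithm never leaves such a set. Hence the boundary $\nu=1$ is exact for every ratio $K/s$.

**Remark 4.12 (Isometry form).** For unit columns and $\delta=\delta_{K+s+1}<1$, the condition $\nu<1$ reads
$$
\frac{\delta}{1-\delta^2}<\sqrt{\frac Ks}.
$$
For $K=s$, $2s$ and $3s$, the sharp constants are $(\sqrt5-1)/2$, $1/\sqrt2$ and $(\sqrt{13}-1)/\sqrt{12}\approx0.752$.

To compare with conditions of order $2K$, delete each coordinate of a $(2K+1)$-sparse vector in turn and sum the isometry inequalities. Since $X^TX-I$ has zero diagonal, this gives $\delta_{2K+1}\le\frac{2K}{2K-1}\delta_{2K}$. So $\delta_{2K}<\frac{\sqrt5-1}2\big(1-\frac1{2K}\big)$ suffices when $s=K$.

**Remark 4.13 (Number of steps).** Take unit columns, $s=K$ and $\delta_{4K}\le0.1$. Then $7K$ exchanges give $\|\beta^k-\beta^*\|\le7.4\|\epsilon\|$, whereas (5) gives about $110\|\epsilon\|$ in the limit. The total work is of the order of one CoSaOP iteration, and CoSaOP can need $K$ iterations by Theorem 4.7. Step counts that do not depend on the coefficients were obtained for orthogonal matching pursuit by Zhang (2011), with a support that keeps growing. Here the support size stays at $K$.

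## 5 Discussion

### 5.1 Highly Correlated Features

Since $\nu<(\chi/2)\sqrt{s/K}$, Theorem 4.10 applies whenever $K>\chi^2s/4$, however large $\lambda_+$ is.

For example, let the columns be unit vectors with common correlation $\varrho\in[0,1)$. Then $\lambda_-=1-\varrho$ is admissible. Comparing a column with the average of $K$ others shows that $D=(1-\varrho)(1+1/K)$ is admissible too. For $K=s\ge2$ we get $\chi\le3/2$ and $\nu<3/4$, uniformly as $\varrho\to1$.

### 5.2 Approximation of the Best Subset

For arbitrary $y$, take $\beta^*$ to be a best $s$-sparse fit. When $\nu<1$, Theorem 4.10 gives
$$
f(S_k)\le(1+\tau^2)\min_{|S|\le s}f(S).
$$
When $\nu>1$, Theorem 4.11 shows that no finite ratio holds in general. Thus $\nu=1$ is where the one-step optimality of (3) and (4) stops implying a global guarantee for problem (2).

## 6 Conclusion

CoSaOP converges linearly for $\delta_{4K}\le2/3$, with no hypothesis on its iterates and with an asymptotically optimal contraction factor. Used one feature at a time, its criteria reach the noise level in $O(\chi s/(1-\nu))$ steps, up to the exact threshold $\nu=1$.

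We have not determined the exact threshold of CoSaOP itself, which lies in $[2/3,5/7]$. Our sharpness statements concern these particular algorithms. Convex relaxation, for instance, succeeds when $\delta_{2K}<1/\sqrt2$ (Cai and Zhang, 2014).

## A Proof of Lemma 4.1

Clearly $d_j(A)\le\|X_j\|^2=1$. Let $G$ be the Gram matrix on $A\cup\{j\}$. From $(G-I)^2\preceq\delta^2I$ we get $(1-\delta^2)G^{-1}\preceq2I-G$. Since $(G^{-1})_{jj}=1/d_j(A)$ and $G_{jj}=1$, it follows that $d_j(A)\ge1-\delta^2$.

The bound on the sum is trivial if $A=\emptyset$. Otherwise put $H=X_A^TX_A$ and $C=X_A^TX_B$, and now let $G$ be the Gram matrix on $A\cup B$. The $A\times A$ block of $(G-I)^2\preceq\delta^2I$ is $(H-I)^2+CC^T\preceq\delta^2I$. Therefore
$$
\sum_{j\in B}\big(1-d_j(A)\big)=\operatorname{tr}(H^{-1}CC^T)\le\operatorname{tr}\big(2I-H-(1-\delta^2)H^{-1}\big)\le\delta^2|A|,
$$
because $\operatorname{tr}H=|A|$ and $\operatorname{tr}H^{-1}\ge|A|$. ∎

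## B Proofs of Lemmas 4.2–4.4

**Lemma 4.2.** Let $i\in M$ and $j\in F$. The selection rule and $d_i(S)\le1$ give $g_i^2\,d_j(S)\le g_j^2$. Summing over all such pairs yields
$$
\|g_M\|^2\sum_{j\in F}d_j(S)\le|M|\,\|g_F\|^2 .
$$
At most $K-|M|$ elements of $\Omega$ lie in $S^*$, so $|F|\ge K+|M|$. By Lemma 4.1, the sum on the left is at least $K(1-\delta^2+\mu)$. ∎

**Lemma 4.3.** The argument is standard; compare Lemma 3.2 of Zhao and Luo (2020). Let $G$ be the Gram matrix on $A\cup S^*$. The normal equations say that $Gu^A$ vanishes on $A$. Hence
$$
\|(u^A)_A\|\le\|(I-G)u^A\|\le\delta\|u^A\|.
$$
Since $u^A=\beta^*$ outside $A$, this gives the first bound, and also $\|u^A\|\le\|\beta^*_{A^c}\|/\sqrt{1-\delta^2}$. The second bound follows from $X_AX_A^\dagger\epsilon=\Pi_A\epsilon$. For the last claim, use $\beta^*-\beta^k=u^{S_k}-X_{S_k}^\dagger\epsilon$ and the fact that $\beta^k$ vanishes outside $S_k$. ∎

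**Lemma 4.4.** Let $a=X_U^\dagger y$, $L=(S^*\cap U)\setminus S_k$ and $N=S_k\setminus S^*$. Then
$$
\omega_k^2=\|\beta^*_M\|^2+\|\beta^*_L\|^2,\qquad |N|=|L|+|M|\le K.
$$
The claim is clear if $L=\emptyset$. Otherwise $|L|/|N|=1-|M|/|N|\le1-\mu$.

For $i\in L$ and $j\in N$, the elimination rule and Lemma 4.1 give $(1-\delta^2)a_i^2\le a_j^2$. Summing over all such pairs gives $\|a_L\|^2\le(\eta-1)\|a_N\|^2$. Since $\beta^*_N=0$, the Cauchy–Schwarz inequality yields
$$
\|\beta^*_L\|\le\|(\beta^*-a)_L\|+\sqrt{\eta-1}\,\|(\beta^*-a)_N\|\le\sqrt\eta\,\|(\beta^*-a)_U\|.
$$
By Lemma 4.3, $\|(\beta^*-a)_U\|\le\|u_U\|+\sigma/\sqrt{1-\delta}$. The triangle inequality in $\mathbb R^2$ completes the proof. ∎

## C Proof of Lemma 4.5

Put $W=\Omega\cap S^*$ and $J=S^*\cup U$. Then $|J|\le4K$, and $J$ is the disjoint union of $S$, $W$, $F$ and $M$. All vectors in this proof are restricted to $J$. Write
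$$
G=X_J^TX_J,\qquad h=u^S,\qquad \omega=\omega_{k-1},\qquad x=\|\beta^*_M\|.
$$
Then $\omega^2=x^2+\|\beta_W^*\|^2$, and
$$
g=Gh+\zeta,\qquad \|\zeta\|=\|X_J^T(\Pi_J-\Pi_S)\epsilon\|\le\sqrt{1+\delta}\,\sigma. \tag{8}
$$

**Part (a).** On $J\setminus S$, the vector $Gh$ equals $H\beta^*_{J\setminus S}$, where $H=X_{J\setminus S}^T(I-\Pi_S)X_{J\setminus S}$. The inverse of $H$ is a principal submatrix of $G^{-1}$, so the spectrum of $H$ lies in $[1-\delta,1+\delta]$. Lemma 4.2 and $\beta_F^*=0$ now give
$$
x\le\|(g-\beta^*)_M\|+\sqrt\theta\,\|(g-\beta^*)_F\|\le\sqrt{1+\theta}\,\big(\delta\omega+\sqrt{1+\delta}\,\sigma\big).
$$
By Lemma 4.3 and $\eta\le1+1/(1-\delta^2)$,
$$
\Phi^2\le\Big(1+\frac{\eta\delta^2}{1-\delta^2}\Big)x^2\le\frac{x^2}{(1-\delta^2)^2}.
$$
Since $\theta\le1/(2-\delta^2)$, part (a) follows.

**Part (b).** The spectrum of $B=3G$ lies in $[1,5]$. Put $v=h-u$, $w=Bu$ and $z=Bv$. The definitions and the normal equations give:

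- $w=0$ on $U$, and $z=0$ on $S$;
- $u+v=\beta^*$ on $W$, and $u+v=0$ on $F$;
- $v=0$ and $u=\beta^*$ on $M$.

In particular, $u^Tz=w^Tv=0$. We derive three inequalities for
$$
p_1=\|(w-3\beta^*)_M\|,\qquad p_2=\|(z-2\beta^*)_M\|,\qquad p_3=\|z_F\|.
$$

First, expanding $\|(B-3I)u\|^2\le4\|u\|^2$ gives
$$
p_1^2+5\|u_U\|^2\le4x^2. \tag{9}
$$

Second, $(5I-B)(B-I)\succeq0$ and $u^Tz=0$ give
$$
0\le\sum_{i\in J}\phi_i,\qquad \phi_i=(6v_i+4u_i)z_i-5v_i^2-z_i^2.
$$
On the four parts of $J$ we have
$$
\begin{aligned}
i\in S:\quad&\phi_i=-5v_i^2\le0,\\
i\in W:\quad&\phi_i\le(3v_i+2u_i)^2-5v_i^2=5(u_i+v_i)^2-(u_i-v_i)^2\le5(\beta_i^*)^2,\\
i\in F:\quad&\phi_i=-5(u_i+z_i/5)^2-\tfrac45z_i^2\le-\tfrac45z_i^2,\\
i\in M:\quad&\phi_i=4(\beta_i^*)^2-(z_i-2\beta_i^*)^2.
\end{aligned}
$$
Summing these bounds yields
$$
p_2^2+\tfrac45p_3^2\le5\omega^2-x^2. \tag{10}
$$

Third, $w+z=3(g-\zeta)$ and $w_F=0$. Lemma 4.2, (8) and $\theta\le9/14$ give
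$$
\|(w+z)_M\|\le\sqrt\theta\,p_3+3\sqrt{1+\theta}\,\|\zeta\|\le\sqrt\theta\,p_3+5\sigma.
$$
By the triangle inequality,
$$
5(x-\sigma)\le p_1+p_2+\sqrt\theta\,p_3. \tag{11}
$$

To combine these, set
$$
Y=\eta p_1^2+0.99\big(p_2^2+\tfrac45p_3^2\big),\qquad \Lambda=\frac1\eta+\frac{1+5\theta/4}{0.99}.
$$
By (11) and Cauchy–Schwarz, $25(x-\sigma)_+^2\le\Lambda Y$. We check below that
$$
(4\eta+4.01)\Lambda\le25. \tag{12}
$$
Hence $Y\ge(4\eta+4.01)(x-\sigma)_+^2$. Add $\eta$ times (9) to $0.99$ times (10), and then add $5x^2$ to both sides. This gives
$$
5\Phi^2\le4.95\,\omega^2+(4\eta+4.01)x^2-Y\le4.95\,\omega^2+2(4\eta+4.01)\sigma x .
$$
Since $x\le\omega$ and $\eta\le2.8$,
$$
\Phi^2\le0.99\,\omega^2+6.084\,\sigma\omega\le\big(\sqrt{0.99}\,\omega+3.1\sigma\big)^2 .
$$

It remains to check (12). At $\delta=2/3$ we have $\eta=(14-9\mu)/5\in[1,2.8]$ and
$$
\theta=\frac{14-5\eta}{19-5\eta}\le\frac{86-25\eta}{81},
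$$
because $(86-25\eta)(19-5\eta)-81(14-5\eta)=125(\eta-2)^2$. Thus, on $[1,2.8]$,
$$
\Lambda\le\frac1\eta+\frac{754-125\eta}{320.76}\le\frac1\eta+2.352-0.39\eta .
$$
It follows that
$$
\begin{aligned}
\eta\big(25-(4\eta+4.01)\Lambda\big)&\ge1.56\eta^3-7.8441\eta^2+11.56848\eta-4.01\\
&=(\eta-2.26)^2(1.56\eta-0.7929)+0.016716\,\eta+0.03981604 .
\end{aligned}
$$
All decimals here are exact, and the last line is positive for $\eta\ge1$. ∎

## D Proof of Theorem 4.6

For $\delta\le2/3$ we have $\sqrt{\eta/(1-\delta)}\le\sqrt{8.4}<2.9$ and $\Gamma(\delta)\sqrt{1+\delta}<3$. Combine Lemma 4.4 with Lemma 4.5(a) at $\delta=\delta_{4K}$, and separately with Lemma 4.5(b) at $\delta=2/3$. The two bounds give $\omega_k\le\rho\,\omega_{k-1}+6\sigma$. By induction,
$$
\omega_k\le\rho^k\|\beta^*\|+\frac{6\sigma}{1-\rho}.
$$
The second claim follows from Lemma 4.3, since $3/\sqrt5<1.35$ and $18/\sqrt5+\sqrt3<10$.

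At $\delta=0.1$, Lemmas 4.4 and 4.5(a) give $\omega_k\le0.1239\,\omega_{k-1}+2.8\sigma$. Applying both sides of the last inequality in Lemma 4.3 gives (6). ∎

## E Proof of Theorem 4.7

Write $e_A$ for the unit vector that is positive and constant on $A$ and zero elsewhere. We specify designs by their positive definite Gram matrices.

**A device for fixing the first selection.** Take linearly independent unit columns $Z_j$, a response $y_0$ in their span, and an index set $A$. Let $f_Z$ be the corresponding objective. Choose a unit vector $X_0$ orthogonal to all $Z_j$. For $0<\vartheta<1$ and $b>0$, put
$$
X_j=\vartheta X_0+\sqrt{1-\vartheta^2}\,Z_j\quad(j\in A),\qquad X_j=Z_j\quad(j\notin A),\qquad y=bX_0+y_0.
$$
The new instance has unit columns and three immediate properties.

- (i) As $\vartheta\to0$, its Gram matrix tends to $\operatorname{diag}(1,Z^TZ)$.
- (ii) For every set $B$ of old indices, $f(\{0\}\cup B)=f_Z(B)$.
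- (iii) Fix $\vartheta$ and let $b\to\infty$. Then $f(B)\to\infty$ for every $B\not\ni0$, and eventually $\{0\}\cup A$ indexes the columns most correlated with $y$.

**Part 1.** Let $l$ be large and even, and put $K=l+3$. Take disjoint sets $M,W,N$ of sizes $2$, $l$, $l+2$, and split $W$ into pairs. The matrix
$$
Q=\begin{pmatrix}3&\sqrt2&2\\ \sqrt2&2&\sqrt2\\ 2&\sqrt2&3\end{pmatrix}
$$
has eigenvalues $1,1,6$, and $\frac{12}7Q^{-1}$ has diagonal $(\frac87,\frac{10}7,\frac87)$. Let $G_0=Z^TZ$ act as $\frac{12}7Q^{-1}$ in the basis $(e_M,e_W,e_N)$. On the orthogonal complement, give it the following eigenvalues.

| Subspace | Eigenvalue |
|---|---|
| zero-sum vectors on $M$ | $6/7$ |
| zero-sum vectors on $N$ | $1-1/(7(l+1))$ |
| zero-sum vectors on $W$ that are constant on pairs | $12/7$ |
| vectors on $W$ that sum to zero on each pair | $2/7+4/(7l)$ |

The spectrum of $G_0$ lies in $[2/7,12/7]$. On each of $M,W,N$, its diagonal is constant and sums to the size of the set. So the columns have unit norm. Put $y_0=Z(e_M+\sqrt2e_W)$.

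By the second column of $Q$, the vector $G_0(e_M+\sqrt2e_W+e_N)$ is a nonzero multiple of $e_W$. So the fit of $y_0$ on $N$ has coefficients $-e_N$. Its residual $r_0$ is orthogonal to the columns in $M$ and correlated with every column in $W$.

By the first column of $Q$, the vector $G_0(e_M+\frac{\sqrt2}3e_W+\frac23e_N)$ is a multiple of $e_M$. So the fit on $W\cup N$ has coefficients $\frac{2\sqrt2}3e_W-\frac23e_N$. We compare the costs (4) in this fit.

- A column in $W$ has correlation $5/7-4/(7l)$ with its partner. Its residual variance is therefore at most $24/49+o(1)$, and its cost is at most $\frac4{9l}\big(\frac{48}{49}+o(1)\big)$.
- For a column in $N$, the squared correlations with all other columns sum to $O(1/l)$. Since $G_0\succeq\frac27I$, its residual variance is $1-O(1/l)$. Its cost is $\frac4{9l}(1-o(1))$.

Fix $l$ so large that every cost in $N$ exceeds every cost in $W$.

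Add a set $F$ of $2K-l=K+3$ columns
$$
Z_j=\vartheta\, r_0/\|r_0\|+\sqrt{1-\vartheta^2}\,V_j,
$$
where the $V_j$ are orthonormal and orthogonal to the earlier columns. Choose $F_0\subset F$ of size $K$. At $\vartheta=0$, the columns in $F$ have zero cost and do not affect the other costs. By continuity, for small $\vartheta>0$ the elements of $N$ have strictly the largest costs, both in $N\cup F_0$ and in $N\cup W\cup F$. At the set $N$, the gains are zero on $M$ and positive on the $2K$ indices of $W\cup F$.

Apply the device with $A=N\cup F_0$, taking $\vartheta$ small and then $b$ large. By (i), $\delta_{4K}\le\delta$. The true support $\{0\}\cup M\cup W$ has size $K$. By (ii) and (iii), the first iteration selects $\{0\}\cup N\cup F_0$ and keeps $\{0\}\cup N$. Every later iteration selects $W\cup F$ and again keeps $\{0\}\cup N$.

**Part 2.** By monotonicity we may assume $t\ge\sqrt{2/3}\,\delta$. Take an index $0$ and disjoint sets $M,F$ of sizes $K-1$ and $2K$. Put
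$$
z=\sqrt{1/3}\,e_F-\sqrt{2/3}\,e_M,\qquad X^TX=I+\delta(e_0z^T+ze_0^T),\qquad\beta^*=e_0+te_M.
$$
The Gram matrix has unit diagonal and spectrum in $[1-\delta,1+\delta]$. The entries of $X^Ty$ equal $\delta/\sqrt{6K}$ on $F$ and $(t-\sqrt{2/3}\,\delta)/\sqrt{K-1}$ on $M$. Since $0\le t-\sqrt{2/3}\,\delta<\delta/\sqrt6$, the first selection misses all of $M$ when $K$ is large. Thus $\omega_1\ge t$, while $\omega_0=\sqrt{1+t^2}$.

**Part 3.** We may assume $\delta\le1/2$. Take $K$ mutually orthogonal blocks. Block $i$ contains a true column $Z_i$ and $3K$ false columns $\vartheta Z_i+\sqrt{1-\vartheta^2}\,V_{ij}$, where all the $Z_i$ and $V_{ij}$ are orthonormal. Choose $\vartheta>0$ so small that $\delta_{4K}\le\delta$. Give $Z_i$ the coefficient $q^i$, where $0<q<\vartheta/2$.

Let $Z_i$ be the first true column missing from the current set $S$. Gains in earlier blocks are zero, and gains in later blocks are at most $q^{2i+2}$. At least $2K$ false columns of block $i$ lie outside $S$. Each has inner product $\vartheta q^i\|(I-\Pi_S)Z_i\|^2\ge\vartheta q^i/2$ with the residual, so its gain exceeds $q^{2i+2}$. Hence $\Omega$ lies in block $i$, and each iteration adds at most one true feature. ∎

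## F Proofs of Lemmas 4.8 and 4.9

Write $r=(I-\Pi_S)y$.

**Lemma 4.8.** For $i\in P$, the selection rule gives $g_i^2\le d_i(S)\Delta\le D\Delta$. Hence $\|g_P\|^2\le|P|D\Delta$.

Let $h=\beta^*-X_S^\dagger y$, so that $\epsilon=r-Xh$. Since $g_S=0$ and $h=\beta^*$ outside $S$,
$$
E=2g^Th-\|Xh\|^2\le\sum_{i\in P}\big(2|g_i||\beta_i^*|-\lambda_-|\beta_i^*|^2\big).
$$
Each term is at most $g_i^2/\lambda_-$. It is also at most the corresponding term of $\Psi(\Delta)$. ∎

**Lemma 4.9.** Let $j$ be the added index, and put
$$
U=S\cup\{j\},\qquad J=S^*\cup U,\qquad N=U\setminus S^*,\qquad G=X_J^TX_J.
$$
Let $u=\beta^*-X_U^\dagger X\beta^*$, restricted to $J$, and $t=\|Xu\|$. Split the noise into $\sigma'=\|\Pi_U\epsilon\|$ and $\sigma''=\|(\Pi_J-\Pi_U)\epsilon\|$, so that $\sigma'^2+\sigma''^2\le\sigma^2$.

*Step 1: an inequality of Kantorovich type.* The vector $Gu$ vanishes on $U$, so it is supported in $P$. Hence $t^2=u^TGu\le\|u_P\|\,\|Gu\|$. Also, $(G-\lambda_-I)(\lambda_+I-G)\succeq0$ gives
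$$
\lambda_-\lambda_+\|u\|^2\le(\lambda_-+\lambda_+)t^2-\|Gu\|^2 .
$$
Multiply by $x=\|u_P\|^2$. Since $N$ and $P$ are disjoint,
$$
\lambda_-\lambda_+\,x\|u_N\|^2\le(\lambda_-+\lambda_+)t^2x-\lambda_-\lambda_+x^2-t^4\le\frac{(\lambda_+-\lambda_-)^2}{4\lambda_-\lambda_+}\,t^4 ,
$$
where the last step maximizes over $x$. That is,
$$
\|u_P\|\,\|u_N\|\le c\,t^2. \tag{13}
$$

*Step 2: comparison with the correlations before the addition.* Since $Xu=(\Pi_J-\Pi_U)X\beta^*$,
$$
g^Tu=r^TXu=y^TXu\ge t^2-\sigma''t .
$$
If $j\in S^*$, then $J=S\cup P$ and $g^Tu=g_P^Tu_P$.

If $j\notin S^*$, there is one further term, $g_ju_j$. With $q=(I-\Pi_S)X_j$, we have $g_j=q^Ty$ and $u_j=-q^TX\beta^*/\|q\|^2$. Therefore
$$
g_ju_j=\frac{g_j\,(q^T\epsilon-g_j)}{\|q\|^2}\le\frac{(q^T\epsilon)^2}{4\|q\|^2}\le\frac{\sigma'^2}4 .
$$
In both cases,
$$
t^2\le\|g_P\|\,\|u_P\|+\sigma''t+\sigma'^2/4. \tag{14}
$$

*Step 3: the false coefficients.* We claim that
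$$
\|u_N\|\le c\|g_P\|+\frac{\sigma''+\sigma'/2}{\sqrt{\lambda_-}}.
$$
By (7), $\|u_N\|\le t/\sqrt{\lambda_-}$, which proves the claim when $t\le\sigma'/2$. When $t>\sigma'/2$, bound $\sigma'^2/4$ by $\sigma't/2$ in (14), multiply by $\|u_N\|/t^2$, and use (13).

The fit on $U$ is $a=\beta^*-u+X_U^\dagger\epsilon$, and $\|X_U^\dagger\epsilon\|\le\sigma'/\sqrt{\lambda_-}$. Moreover $\sigma''+\frac32\sigma'\le2\sigma$, and $\|g_P\|\ge\sqrt{\lambda_-E}$ by Lemma 4.8. Hence
$$
\|a_N\|\le c\|g_P\|+\frac{2\sigma}{\sqrt{\lambda_-}}\le\Big(c+\frac{2\sigma}{\lambda_-\sqrt E}\Big)\|g_P\|.
$$

*Step 4: averaging.* Put $m=|P|$. Since $E>0$, Lemma 4.8 gives $1\le m\le s$. Also $|N|\ge K-s+m$, so $m/|N|\le s/K$. By (4) and (7), each $i\in N$ has cost at most $Da_i^2$. Using $\|g_P\|^2\le mD\Delta$, we obtain
$$
\sqrt\xi\le\sqrt{\frac D{|N|}}\,\|a_N\|\le D\sqrt{\frac sK}\Big(c+\frac{2\sigma}{\lambda_-\sqrt E}\Big)\sqrt\Delta\le\Big(\nu+\frac{2\chi\sigma}{\sqrt E}\Big)\sqrt\Delta .
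$$
∎

## G Proof of Theorem 4.10

Let $E_k=f(S_k)-\|\epsilon\|^2$, and let $\Delta_k$ be the largest gain at $S_k$. The sequence $E_k$ is nonincreasing. If $E_k>\tau^2\sigma^2$, Lemma 4.9 bounds the cost by $\big(\frac{1+\nu}2\big)^2\Delta_k$. Therefore
$$
E_k-E_{k+1}\ge\gamma\Delta_k,\qquad\gamma=\tfrac34(1-\nu). \tag{15}
$$
If $\epsilon=0$, the same lemma gives (15) with $\gamma=1-\nu^2$.

Suppose that $E_k>\tau^2\sigma^2$. Then (15) holds at all earlier steps, and $\beta^*\ne0$ by Lemma 4.8. The function $\Psi$ is continuous and piecewise smooth. It vanishes on an interval $[0,t_0]$ with $t_0>0$, and then increases strictly to infinity. Let $\psi:(0,\infty)\to(t_0,\infty)$ be the inverse of its increasing part.

By Lemma 4.8, $\psi(z)\le\Delta_i$ for $0<z\le E_i$. Hence
$$
\gamma k\le\sum_{i=0}^{k-1}\frac{E_i-E_{i+1}}{\Delta_i}\le\int_{E_k}^{E_0}\frac{dz}{\psi(z)}<\int_{t_0}^\infty\frac{\Psi'(t)}t\,dt .
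$$
Each nonzero coefficient $\beta_j^*$ contributes the same amount to the last integral:
$$
\int_{\lambda_-^2|\beta_j^*|^2/(4D)}^\infty\sqrt D\,|\beta_j^*|\,t^{-3/2}\,dt=4\chi .
$$
So $k<4\chi s/\gamma$. This proves $E_k\le\tau^2\sigma^2$ for all $k\ge4\chi s/\gamma$, which gives both step counts.

For such $k$, put $h=\beta^*-\beta^k$. Then
$$
\tau^2\sigma^2\ge E_k=\|Xh\|^2+2\epsilon^TXh\ge\|Xh\|^2-2\sigma\|Xh\| .
$$
Thus $\|Xh\|\le(1+\sqrt{1+\tau^2})\sigma\le(\tau+2)\sigma$. The bound on $\|h\|$ follows from (7), and it gives $h=0$ when $\epsilon=0$. ∎

## H Proof of Theorem 4.11

Choose $\lambda_-<\ell_-<1<\ell_+<\lambda_+$ such that $c'=\frac12(1/\ell_--1/\ell_+)>\sqrt R$. Put
$$
\alpha=\frac{\ell_++\ell_-}2,\qquad \alpha'=\frac{\ell_+-\ell_-}2,\qquad \gamma=\frac{\ell_-\ell_+}{\alpha}.
$$
Let $s\to\infty$ through values for which $K=Rs$ is an integer. Take disjoint sets $T,N$ of sizes $s-1$ and $K-1$.

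Let $G=Z^TZ$ act as $\begin{pmatrix}\alpha&\alpha'\\ \alpha'&\alpha\end{pmatrix}$ in the basis $(e_T,e_N)$. For $A\in\{T,N\}$, give it the eigenvalue $(|A|-\alpha)/(|A|-1)$ on the zero-sum vectors supported in $A$. Then $G$ has unit diagonal, and for large $s$ its spectrum lies in $[\ell_-,\ell_+]$. Its off-diagonal entries are $O(1/s)$. Hence $d_j(B)=1-O(1/s)$, uniformly over all sets $B$ and all $j\notin B$.

Put $y_0=Ze_T$. The fit on $N$ has coefficients $(\alpha'/\alpha)e_N=c'\gamma\,e_N$. Its vector of residual correlations is $(\alpha-\alpha'^2/\alpha)e_T=\gamma e_T$. So adding any $j\in T$ gains
$$
(1+o(1))\,\gamma^2/s .
$$

The new coefficient is $a_j=O(s^{-1/2})$. The old coefficients change by $-a_jG_{NN}^{-1}G_{Nj}$, a vector of norm $O(1/s)$. By (4), deleting any $i\in N$ afterwards costs
$$
(1+o(1))\,c'^2\gamma^2/K .
$$
Both estimates are uniform in $i$ and $j$. Since $c'^2>K/s$, for large $s$ every replacement of one element of $N$ strictly increases $f_Z$. Also $f_Z(N)=\gamma>0$.

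Apply the device of Appendix E with $A=N$, taking $\vartheta$ small and then $b$ large. The true support $\{0\}\cup T$ has size $s$. By (i), condition (7) holds with $D=1$. By (iii), the set $S=\{0\}\cup N$ indexes the $K$ columns most correlated with $y$, and replacing $0$ increases $f$. By (ii), $f(S)=\gamma>0$, and replacing any other element also increases $f$. ∎
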